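\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\Acc}{\operatorname{Acc}}

\title{A Pigeonhole Proof of the Deterministic Accuracy Bounds for
Metric-Space Regression and Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

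\begin{document}
\maketitle

\begin{abstract}
When a dataset attaches several targets to one input, no predictor can fit all
of them. Gottschling, Gawlikowski and Caprio showed that, for separated inputs,
the least empirical error lies between half the average kernel size and the
average kernel size, and that an upper hemicontinuous regressor attains it. We
give a simpler, self-contained proof of the whole theorem. Both bounds come from
the pigeonhole principle in the distance matrix of each feasible set. A light
column gives the upper bound. A heavy cyclic diagonal gives the lower bound,
after one triangle inequality. The optimal regressor is defined by two cases,
and its hemicontinuity is checked in one sentence. The same argument gives a
computable subinterval of the original interval that still contains the optimal
error.
\end{abstract}

\section{Introduction}

\begin{figure}[h!]
\[
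\underset{\text{lightest column: }9}{
\begin{pmatrix}
0&\boxed{1}&3&7\\
1&\boxed{0}&2&6\\
3&\boxed{2}&0&4\\
7&\boxed{6}&4&0
\end{pmatrix}}
\qquad\quad
9\;\le\;\frac{46}{3}\;\le\;18
\qquad\quad
\underset{\text{heaviest cyclic diagonal: }18}{
\begin{pmatrix}
0&1&\boxed{3}&7\\
1&0&2&\boxed{6}\\
\boxed{3}&2&0&4\\
7&\boxed{6}&4&0
\end{pmatrix}}
\]
\caption{\textbf{Two bounds from one matrix.} The distances between the targets
$0,1,3,7$ add up to $46$. For $p=1$ this set contributes $46/3$ to the sum that
defines the average kernel size. A column is the cost of predicting one of the
targets. A cyclic diagonal is the cost of rotating the targets, and is at most
twice the cost of any prediction.}
\label{fig:matrix}
\end{figure}

\noindent In regression and classification the task is to
\begin{equation}\label{eq:task}
\text{estimate a target } y\in\cY \text{ from an input } x\in\cM_2\subset\cX .
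\end{equation}
Noise can make several targets compatible with the same input. Gottschling,
Gawlikowski and Caprio \cite{GGC} record this in a dataset
\begin{equation}\label{eq:data}
\cD_{M'}=\{(y_{k,n},x_k):1\le k\le K,\ 1\le n\le N(k)\},
\qquad M'=\sum_{k=1}^K N(k),
\end{equation}
counted with multiplicity, where $K\ge1$ and all $N(k)\ge1$. The input $x_k$ is
an \emph{anchor}, and the list $y_{k,1},\dots,y_{k,N(k)}$ is its \emph{feasible
set}.

A \textbf{regressor} for \eqref{eq:task} is a set-valued map
$\phi:\cM_2\rightrightarrows\cY$ with nonempty values. Given a metric $d_\cY$
and $p\in[1,\infty)$, its \textbf{empirical error} is
\begin{equation}\label{eq:loss}
\cL(\phi)=\cL(\cD_{M'},\phi,p)
=\Biggl(\frac1{M'}\sum_{k=1}^K\sum_{n=1}^{N(k)}\
\sup_{w\in\phi(x_k)}d_\cY(y_{k,n},w)^p\Biggr)^{1/p}\in[0,\infty].
\end{equation}
Each summand is the $p$-th power of the Hausdorff distance from $\{y_{k,n}\}$ to
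$\phi(x_k)$. The main theorem of \cite{GGC}, Theorem~2.9 there, determines the
minimum of \eqref{eq:loss} up to a factor of two and provides an upper
hemicontinuous minimizer. This note gives a simpler proof of that theorem.

\subsection{Challenges}

A proof has to deal with three things.

\smallskip
\noindent\textbf{(i) Pairs versus points.} The average kernel size is a sum over
pairs of targets, whereas the error is a sum over single targets.

\smallskip
\noindent\textbf{(ii) Existence of a minimizer.} Predictions are arbitrary
nonempty subsets of a space that need not be compact.

\smallskip
\noindent\textbf{(iii) Regularity between the anchors.} The target space may be
discrete, so optimal predictions cannot in general be joined continuously.

\smallskip
\noindent Table~\ref{tab:comparison} sets the five-step proof in \cite{GGC}
beside the one given here.

\begin{table}[t]
\centering
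\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{>{\raggedright}p{2.5cm}>{\raggedright}p{5.9cm}
>{\raggedright\arraybackslash}p{4.5cm}}
\toprule
\textbf{Part} & \textbf{Proof in \cite{GGC}} & \textbf{Proof here}\\
\midrule
Lower bound
& An estimate for each pair of targets, raised to the power $p$ and summed by
counting pairs (Step~1)
& A heavy diagonal, then one triangle inequality in an $\ell^p$ product\\
Set-valued predictions
& Treated in Step~1 and again in Step~3
& Treated once, in \eqref{eq:select}\\
Existence and upper bound
& Estimates that confine minimizers to an explicit ball (Step~2), then
averaging at a minimizer (Step~4)
& A light column shows that one compact sublevel set is nonempty\\
Hemicontinuity
& A separation radius, positively separated closed balls, a three-case map and
an analysis of boundary points (Step~5)
& A two-case map, with no radius and no boundary analysis\\
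\bottomrule
\end{tabular}
\caption{The parts of the two proofs.}
\label{tab:comparison}
\end{table}

\subsection{Contributions}

We obtain \emph{both accuracy bounds by pigeonholing in the same matrices}
(Figure~\ref{fig:matrix}). Regard all the targets together as one point $y$ of a
product metric space. The average kernel size is then at most the distance from
$y$ to a suitable copy $y'$ in which each feasible set has been rotated. Every
single-valued prediction is equally far from $y$ and $y'$, and this accounts for
the factor $1/2$.

\smallskip
\noindent We give an \emph{optimal regressor that needs no boundary analysis}.
It returns the optimal prediction of the nearest anchor, and all $K$ optimal
predictions in case of a tie. At every input it is either locally constant or
takes its largest value, so it is upper hemicontinuous.

\smallskip
\noindent\textbf{Scope of the proof.} All assertions of
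\cite[Theorem~2.9]{GGC} are proved, with the same constants and no added
hypothesis. We use only textbook facts: a finite $\ell^p$ product of metrics is
a metric, closed subsets of finite products of compact sets are compact, and a
continuous function on a nonempty compact set has a minimum.

\subsection{Relation to previous work}

\noindent\textbf{Kernel sizes.} The theorem and the terminology are taken from
\cite{GGC}. For inverse problems, bounds of the same form appear in
\cite[Theorems~3.4 and~3.11]{GCAH} for worst-case and average errors, and in
\cite[Theorem~3.3]{GIGS} for finite samples. Those statements do not include
hemicontinuity of the minimizer.

\smallskip
\noindent\textbf{Medians, matchings and tours.} For one finite set and $p=1$, it
is classical that the sum of the distances to any center is at least the length
of any matching, and at least half the length of any tour; see \cite{FM,FMRT}.
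The heuristics of \cite{FMRT} build long matchings and tours by shifting an
ordered point set about halfway round. Chang \cite{Chang} bounds the cost of a
metric median from below by a random matching and from above by averaging. His
argument is the closest precedent we know for our use of diagonals and columns.

\smallskip
\noindent\textbf{Set-valued extensions.} General extension theorems for upper
hemicontinuous maps have long been available, see for example \cite{Borges}. We
need none of them. Our construction is an instance of the folklore observation
that such a map stays upper hemicontinuous if it is given its whole range as
value on a closed set.

\smallskip
\noindent\textbf{Positioning of the present work.} We keep three ideas from
\cite{GGC}: replacing a prediction set by one of its points, trying the observed
targets as predictions, and obtaining a minimizer by compactness. The
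contribution is to combine them with the rotation argument and the two-case
regressor, which makes the remaining estimates in Table~\ref{tab:comparison}
unnecessary. The proof in \cite{GGC} is the only earlier proof of the complete
statement known to us.

\subsection{Outline}

Section~\ref{sec:main} states the results and Section~\ref{sec:applications}
works through two examples. The proofs follow the references, in
Section~\ref{sec:proofs}. The proof of the main theorem is entirely contained in
Section~\ref{sec:mainproof}.

\section{Main results}\label{sec:main}

\subsection{Problem formulation}

The input set $\cM_2$ carries a pseudo-metric $d_\cX$ and the target space $\cY$
a metric $d_\cY$. Each has the topology generated by its open balls.

\begin{assumption}[Heine--Borel property]\label{as:HB}
Closed bounded subsets of $\cY$ are compact.
\end{assumption}

\noindent A regressor $\phi$ is \emph{upper hemicontinuous} if, whenever $W$ is
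a neighborhood of $\phi(x)$, the inclusion $\phi(x')\subset W$ holds for all
$x'$ in some neighborhood of $x$ \cite[Definition~17.2]{AB}.

An \emph{array} is a family $u=(u_{k,n})$ of points of $\cY$, indexed as in
\eqref{eq:data}. Arrays form a metric space under the $\ell^p$ product metric
\[
\rho(u,v)=\Biggl(\frac1{M'}\sum_{k=1}^K\sum_{n=1}^{N(k)}
d_\cY(u_{k,n},v_{k,n})^p\Biggr)^{1/p}.
\]
From now on $y=(y_{k,n})$ denotes the array of targets. We identify
$z=(z_1,\dots,z_K)\in\cY^K$ with the array given by $z_{k,n}=z_k$.

\subsection{Dataset-level accuracy bounds}

Let $A_k$ be the $N(k)\times N(k)$ matrix whose $(n,j)$ entry is
$d_\cY(y_{k,n},y_{k,j})^p$. For $0\le t<N(k)$, its \emph{cyclic diagonal} $t$
consists of the entries $(n,n+t)$, $1\le n\le N(k)$, with indices read modulo
$N(k)$. The cyclic diagonals partition the entries, and diagonal $0$ vanishes.

\begin{definition}[Average kernel size, {\cite[Definition~2.8]{GGC}}]
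Let $s_k$ be the sum of the entries of $A_k$ divided by $N(k)-1$, with $s_k=0$
if $N(k)=1$. The \emph{average kernel size} is
\[
\kappa=\operatorname{Kersize}(\cD_{M'},p)_K
=\Biggl(\frac1{M'}\sum_{k=1}^K s_k\Biggr)^{1/p}.
\]
\end{definition}

\noindent This agrees with the formula in \cite{GGC}, since the entries of $A_k$
add up to $2\sum_{n<n'}d_\cY(y_{k,n},y_{k,n'})^p$.

\begin{theorem}[Accuracy bounds and attainment, {\cite[Theorem~2.9]{GGC}}]
\label{thm:main}
Fix $p\in[1,\infty)$ and a dataset \eqref{eq:data}, and let
Assumption~\ref{as:HB} hold. Then $\cL(\phi)\ge\kappa/2$ for every regressor
$\phi$. If moreover the anchors are \emph{separated}, meaning that
$d_\cX(x_k,x_l)>0$ for $k\ne l$, then
\[
\frac\kappa2\le\inf_{\phi_{\mathrm{uhc}}}\cL(\phi_{\mathrm{uhc}})
=\inf_\phi\cL(\phi)\le\kappa .
\]
Here $\phi_{\mathrm{uhc}}$ ranges over upper hemicontinuous regressors with
compact values, and $\phi$ over regressors with bounded values. In this case
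both infima are attained by an upper hemicontinuous regressor with finite values
that is singleton-valued on a neighborhood of each anchor.
\end{theorem}

\begin{remark}[Origin of the dataset]
In \cite{GGC} the dataset is produced by a thresholding algorithm, under an
admissibility assumption. Theorem~\ref{thm:main} allows every dataset of the
form \eqref{eq:data}, and so covers that case.
\end{remark}

\noindent For classification, take $p=1$ and $\cY=\{e_1,\dots,e_C\}$ with
distinct labels at distance $1$. The accuracy of a classifier is
$\Acc(\phi)=1-\cL(\phi)$. A finite space satisfies Assumption~\ref{as:HB}, so
the following is a special case of the theorem.

\begin{corollary}[Classification, {\cite[Corollary~2.11]{GGC}}]\label{cor:class}
No classifier has accuracy above $1-\kappa/2$. For separated anchors, the
highest accuracy is at least $1-\kappa$, and an upper hemicontinuous classifier
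achieves it.
\end{corollary}

\noindent The proof of the theorem has the following by-product.

\begin{proposition}[Column and diagonal bounds]\label{prop:interval}
In the setting of Theorem~\ref{thm:main}, let the anchors be separated. In each
$A_k$ choose a column $j_k$ of least sum and a cyclic diagonal $t_k$ of greatest
sum. Put $c_k=y_{k,j_k}$ and $y'_{k,n}=y_{k,n+t_k}$. Then
\[
\frac\kappa2\le\frac12\rho(y,y')\le\inf_\phi\cL(\phi)\le\rho(y,c)\le\kappa .
\]
The three middle terms are equal if $p=1$, $\cY\subset\mathbb R$ has the usual
distance, and each feasible set is listed in nondecreasing order.
\end{proposition}

\section{Applications}\label{sec:applications}

Both examples have one anchor and $p=1$.

\subsection{Regression tasks}

For the real targets $0,1,3,7$ of Figure~\ref{fig:matrix} we have $\kappa=23/6$,
so Theorem~\ref{thm:main} places the optimal error in $[23/12,\,23/6]$. The
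column sums are $11,9,9,17$ and the diagonal sums are $0,14,18,14$. By
Proposition~\ref{prop:interval} the optimal error is exactly $9/4$.

\subsection{Classification tasks}

For the labels $e_1,e_1,e_1,e_2,e_2$ we have $\kappa=3/5$, so
Corollary~\ref{cor:class} places the best accuracy in $[2/5,\,7/10]$. The
lightest column has sum $2$ and the heaviest diagonal has sum $4$. By
Proposition~\ref{prop:interval} the best accuracy is exactly $3/5$.

\section{Discussion}

\noindent\textbf{The constants:} The denominator $N(k)-1$ in the average kernel
size counts the nontrivial rotations of a feasible set. The factor $1/2$ says
that a point equidistant from two others is at least half their distance from
each.

\smallskip
\noindent\textbf{The hypotheses:} Each is used once. The condition $p\ge1$ makes
$\rho$ a metric, the Heine--Borel property makes one sublevel set compact, and
separation makes each anchor its own unique nearest anchor.

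\section{Limitations \& Future Work}

Convexity is still present in our proof, through Minkowski's inequality, which
is what makes $\rho$ a metric. Some use of $p\ge1$ is unavoidable: for one
anchor with real targets $0$ and $1$ we have $\kappa=1$, while predicting $0$
has error $2^{-1/p}<1/2$ when $0<p<1$. The lower bound in
Proposition~\ref{prop:interval} depends on the order in which each feasible set
is listed. We have not studied how to choose that order beyond the real line.

\section{Conclusion}

The average kernel size lies between the distance from the targets to a
prediction and the distance from the targets to a rotated copy of themselves.
From there, the main theorem of \cite{GGC} needs one triangle inequality, one
compact set and a nearest-anchor rule.

\begin{thebibliography}{9}

\bibitem{AB}
C.~D. Aliprantis and K.~C. Border.
\emph{Infinite Dimensional Analysis: A Hitchhiker's Guide}.
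Springer, third edition, 2006.

\bibitem{Borges}
C.~J.~R. Borges.
A study of multivalued functions.
\emph{Pacific Journal of Mathematics}, 23(3), 1967.

\bibitem{Chang}
C.-L. Chang.
A Las Vegas approximation algorithm for metric $1$-median selection.
arXiv:1702.03106, 2017.

\bibitem{FM}
S.~P. Fekete and H.~Meijer.
On minimum stars and maximum matchings.
\emph{Discrete \& Computational Geometry}, 23:389--407, 2000.

\bibitem{FMRT}
S.~P. Fekete, H.~Meijer, A.~Rohe, and W.~Tietze.
Solving a ``hard'' problem to approximate an ``easy'' one: heuristics for
maximum matchings and maximum traveling salesman problems.
arXiv:cs/0212044, 2002.

\bibitem{GCAH}
N.~M. Gottschling, P.~Campodonico, V.~Antun, and A.~C. Hansen.
On the existence of optimal set-valued decoders and their accuracy bounds for
ill-posed inverse problems.
arXiv:2311.16898, 2023.

\bibitem{GGC}
N.~M. Gottschling, J.~Gawlikowski, and M.~Caprio.
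Deterministic bounds on accuracy and stability of metric-space regression and
classification.
arXiv:2610.22564, 2026.

\bibitem{GIGS}
N.~M. Gottschling, D.~Iagaru, J.~Gawlikowski, and I.~Sgouralis.
Average kernel sizes -- computable sharp accuracy bounds for inverse problems.
arXiv:2510.10229, 2025.

\end{thebibliography}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

\begin{proof}
Let $\phi$ be any regressor and pick a point $z_k\in\phi(x_k)$ for each $k$. By
\eqref{eq:loss},
\begin{equation}\label{eq:select}
\rho(y,z)\le\cL(\phi),
\qquad\text{with equality if every $\phi(x_k)$ is a singleton.}
\end{equation}

\noindent\textbf{Step 1: Pigeonhole.}
The entries of $A_k$ add up to $(N(k)-1)s_k$. They lie in $N(k)$ columns, and
the nonzero ones lie on $N(k)-1$ cyclic diagonals. So some column $j_k$ has sum
at most $s_k$, and some cyclic diagonal $t_k$ has sum at least $s_k$. (If
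$N(k)=1$, both sums and $s_k$ are zero.) Put $c_k=y_{k,j_k}$ and
$y'_{k,n}=y_{k,n+t_k}$. Summing over $k$ gives
\begin{equation}\label{eq:pigeon}
\rho(y,c)\le\kappa\le\rho(y,y').
\end{equation}

\noindent\textbf{Step 2: Lower bound.}
The array $y'$ only reorders each feasible set, so $\rho(z,y')=\rho(z,y)$. Hence
\begin{equation}\label{eq:lower}
\kappa\le\rho(y,y')\le\rho(y,z)+\rho(z,y')=2\rho(y,z)\le2\cL(\phi).
\end{equation}

\noindent\textbf{Step 3: Upper bound and attainment.}
The set $\{u\in\cY^K:\rho(y,u)\le\kappa\}$ contains $c$. It is closed and lies
in a product of $K$ closed balls, so it is compact by Assumption~\ref{as:HB}.
Thus $\rho(y,\cdot)$ attains its minimum over $\cY^K$ at some $z^*$, and
$\rho(y,z^*)\le\kappa$.

Now let the anchors be separated. The sets
\[
U_k=\{x\in\cM_2:d_\cX(x,x_k)<d_\cX(x,x_l)\text{ for all }l\ne k\}
\]
are open and pairwise disjoint, and $x_k\in U_k$. Define the finite-valued
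regressor
\[
\Phi(x)=
\begin{cases}
\{z^*_k\}, & \text{if } x\in U_k,\\
\{z^*_1,\dots,z^*_K\}, & \text{if } x\notin U_1\cup\dots\cup U_K.
\end{cases}
\]
It is upper hemicontinuous, because $\Phi(x')\subset\Phi(x)$ for all $x'$ in a
neighborhood of $x$, namely $U_k$ in the first case and $\cM_2$ in the second.
By \eqref{eq:select},
\[
\cL(\Phi)=\rho(y,z^*)\le\rho(y,z)\le\cL(\phi).
\]
Since $\phi$ was arbitrary and $\Phi$ belongs to both classes, both infima equal
$\cL(\Phi)$. This value is at most $\kappa$, and it is at least $\kappa/2$ by
Step~2.
\end{proof}

\subsection{Proof of Proposition \ref{prop:interval}}

\begin{proof}
A lightest column and a heaviest diagonal are valid choices in Step~1 above. The
four inequalities therefore follow from \eqref{eq:pigeon}, \eqref{eq:lower} and
$\cL(\Phi)=\rho(y,z^*)\le\rho(y,c)$.

For the last claim we use a half shift, as in \cite{FMRT}. Fix $k$ and put
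$N=N(k)$ and $h=\lfloor N/2\rfloor$. Let $1\le n\le N$. If $n+h\le N$, then
$n\le h+1\le n+h$. Otherwise $n+h-N\le h+1\le n$. As the targets are sorted,
$y_{k,h+1}$ lies between $y_{k,n}$ and $y_{k,n+h}$ in both cases, so
\[
|y_{k,n}-y_{k,n+h}|=|y_{k,n}-y_{k,h+1}|+|y_{k,n+h}-y_{k,h+1}|.
\]
Summing over $n$ shows that diagonal $h$ of $A_k$ has twice the sum of column
$h+1$. The heaviest diagonal thus has at least twice the sum of the lightest
column. Summing over $k$ gives $\rho(y,y')\ge2\rho(y,c)$, so the three middle
terms are equal.
\end{proof}

\end{document}
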